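# Four rules are necessary and sufficient for universal computation by versatile shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Versatile shifts rewrite a symbol sequence around a dot. Carmantini, beim Graben, Desroches and Rodrigues map them to recurrent neural networks with one pair of units per rewriting rule, and obtain universal networks of 259 and 223 units. In this study we determine how far their construction can be compressed. We first construct a single versatile shift, with two symbols and four rules, that simulates every versatile shift. The encoding is letter by letter, and the delay is bounded by a constant depending on the simulated shift. We then show that four rules are optimal: for each deterministic and total table of at most three rules, it is decidable whether the computation from a finite dotted word stops. Finally, we derive one fixed network of 15 units that simulates all versatile shifts, and hence all one-tape Turing machines and two-stack machines, with bounded delay. No shift that the construction maps to fewer units is universal in this sense.

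## 1. Introduction

How little structure a dynamical system needs in order to compute is a question shared by automata theory and neural modeling. Moore (1990, 1991) represented Turing machines as generalized shifts on dotted sequences, and these as piecewise affine maps of the plane (see also Koiran, Cosnard and Garzon, 1994). Siegelmann and Sontag (1995) built a universal recurrent network of 886 units. Later constructions use as few as nine high-order neurons (Siegelmann and Margenstern, 1999), or three analog neurons attached to a binary network (Šíma, 2020).

Carmantini et al. (2017) pursued a different goal: networks in which every symbolic operation has a visible location. Their *versatile shift* (VS) replaces the word around the dot by another word, possibly of a different length. A Gödel encoding turns it into a nonlinear dynamical automaton (NDA), which is realized by a recurrent artificial neural network (R-ANN). If $n_\alpha$ words can appear in the left part of the window and $n_\beta$ in the right part, the network follows the shift step by step and has

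$$n_{\rm units}=2+n_\alpha+n_\beta+2n_\alpha n_\beta+1 \tag{1}$$

units. Their smallest universal example, derived from a machine of Neary and Woods (2009), has 96 rules and 223 units. The limit of this approach is set by the least number of rules in a universal VS.

Similar thresholds have long been studied in other models. Shannon (1956) showed that a universal Turing machine can have two states or two symbols, provided the other quantity is large; Neary and Woods (2012) survey the trade-off. Two-pushdown automata can dispense with states if their alphabet is enlarged (Kutrib, Messerschmidt and Otto, 2010). Undecidability is known for three-rule semi-Thue systems, whose rules apply anywhere in a word (Matiyasevich and Sénizergues, 2005), and for binary tag systems, which delete long blocks from a queue (Neary, 2015). None of these results gives a deterministic shift whose alphabet and window are both minimal.

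In this work we show that the threshold for VSs is exactly four. For suitable binary words $u$ and $v$, the following shift simulates every VS with bounded delay (Theorem 1):

> Delete the two symbols next to the dot. If they were $0.1$, insert $u$ on the left. If they were $1.0$, insert $v$ on the right.

Conversely, each deterministic and total table of at most three rules has a decidable termination problem, whatever its alphabets and replacement words (Theorem 2). The optimal value of (1) is therefore 15.

Three earlier ideas enter our work. Hiding a program in a long replacement word, and selecting its parts by displacement, is central to Neary (2015). The last case of our decidability proof uses the principle behind Herman's (1969) analysis of one-state Turing machines: a head that carries no information is routed independently by each cell. Our notion of universality is modeled on intrinsic universality for cellular automata (see Ollinger, 2008).

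## 2. Methods

The construction has two stages. A VS is first compiled into a machine that compares the tops of two stacks of integers. Each integer is then encoded by the position of a single 1 in a binary word, so that four rules can carry out the comparison.

### 2.1. Rewriting Tables on Dotted Sequences

#### 2.1.1. From Versatile Shifts to Tables

We write a dotted sequence as a pair $(\alpha\mid\beta)$, with **both halves read away from the dot**. The first letter of a half is its *top*. Each half has a finite alphabet, and $\epsilon$ is the empty word. A *rule*

$$(\lambda\mid\mu)\to(\lambda'\mid\mu')$$

consists of a *pattern* and a *replacement*, both pairs of finite words. It turns $(\lambda\alpha\mid\mu\beta)$ into $(\lambda'\alpha\mid\mu'\beta)$. A *table* is a finite set of rules of which exactly one applies to each pair of infinite sequences. Tables are thus deterministic and total.

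Every VS is given by a table, because the displacement of the dot can be absorbed into a wider window. Conversely, a table with the same alphabet on both sides is a VS. We allow patterns of different lengths, which only strengthens the lower bound.

Tables also act on pairs of finite words. At most one rule applies to such a pair, and the run *stops* when none does, that is, when it needs a symbol beyond those supplied. The *termination problem* of a table asks whether the run from a given finite pair stops. We write $\to^*$ and $\to^+$ for runs of at least zero and at least one step. Note that a run remains valid when words are appended at the far ends of both halves.

#### 2.1.2. Simulation of One Table by Another

A *code* maps letters to nonempty words so that no letter's image is a prefix of another letter's image. It is extended by concatenation, and is injective on finite and infinite sequences.

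**Definition.** A table $T'$ *simulates* $T$ if there are codes $f,g$ and a *margin* $d$, at least the length of every word in a pattern of $T$, such that

$$(\alpha\mid\beta)\to(\alpha'\mid\beta')\ \text{ in }T\quad\Longrightarrow\quad (f(\alpha)\mid g(\beta))\to^+(f(\alpha')\mid g(\beta'))\ \text{ in }T'$$

whenever $|\alpha|=|\beta|=d$.

The implication then holds for all longer words and all infinite sequences. Only finitely many runs of $T'$ are involved, so the *delay*, or number of steps per simulated step, is bounded. Simulation is transitive: compose the codes and add the margins. A table is *universal* if it simulates every table. It is *elementary* if both alphabets are $\{1,\dots,k\}$ and all patterns have one letter on each side.

The next lemma collects three routine facts.

**Lemma 1.**

(a) Every table is simulated by an elementary table.

(b) There is a universal table.

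(c) Every universal table has an undecidable termination problem.

*Proof.* (a) Split the rules so that all patterns have $d\ge2$ letters on each side. Add letters $[\lambda,\mu]$ that record a partly read pattern. For old letters $a,b$, use

$$\begin{aligned}
(a\mid b)&\to(\epsilon\mid[a,b]),\\
(a\mid[\lambda,b])&\to(\epsilon\mid[\lambda a,b]) &&\text{if }|\lambda a|<d,\\
(a\mid[\lambda,b])&\to([\lambda a,b]\mid\epsilon) &&\text{if }|\lambda a|=d,\\
([\lambda,\mu]\mid b)&\to([\lambda,\mu b]\mid\epsilon) &&\text{if }|\mu b|<d.
\end{aligned}$$

When $|\lambda|=|\mu b|=d$, give $([\lambda,\mu]\mid b)$ the replacement of $(\lambda\mid\mu b)$. Complete the table arbitrarily. Each old step now takes $2d-1$ steps, with every letter coded by itself.

(b) A table can run a Turing machine whose state is kept on top of the left half. Since replacements may change lengths, this machine may also insert and delete cells. Given an elementary table $T$ with binary description $\ulcorner T\urcorner$, code a letter $c$ on either side by $\#\ulcorner T\urcorner{*}1^c\#$.

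When both tops are $\#$, our table inserts the start state of an interpreter. The interpreter marks the dot, reads the two adjacent code words and looks up the relevant rule of $T$. It replaces these two words by the codes of the replacement, leaving everything else unchanged. It then moves to the new dot and deletes its state. One finite program does this for all $T$, so (a) gives universality.

(c) Let $T_0$ run a Turing machine with an undecidable halting problem between two end markers, inserting blanks as needed. Once the machine halts, let $T_0$ delete one letter of the right half at every step. Suppose that $T'$ simulates $T_0$ with margin $d$. Let $(\alpha\mid\beta)$ be an initial configuration with $d$ further letters beyond each marker.

If the machine does not halt, the run of $T'$ from $(f(\alpha)\mid g(\beta))$ is infinite. Suppose that the machine halts and this run is still infinite. Then, for any word $\theta$, the run from $(f(\alpha)\mid g(\beta\theta))$ never touches $g(\theta)$. But the simulation reduces its right half to the code of $d$ letters, which is impossible for long $\theta$. Thus halting reduces to termination of $T'$. ∎

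### 2.2. Introducing Comparison Machines

Let $U,V$ be finite words of integers, and let $t+U$ denote $U$ with $t$ added to each entry. The *comparison machine* $\mathcal C(U,V)$ acts on pairs of integer words by

$$(t\,L\mid r\,R)\ \to\
\begin{cases}
(L\mid R)&\text{if }t=r,\\
(L\mid (t+V)\,r\,R)&\text{if }t>r,\\
((r+U)\,t\,L\mid R)&\text{if }t<r.
\end{cases}\tag{2}$$

That is, equal tops cancel. Otherwise the larger top is removed, and a translate of a fixed word is pushed on the opposite stack.

#### 2.2.1. Binary Encoding

For $|t|\le N$, put $\kappa(t)=0^{N-t}\,1\,0^{N+t}$. Assume that the entries of $U$ and $V$ lie in $[-N,N]$, and set

$$u=0^N\kappa(U)\,0^{N+1},\qquad v=0^N\kappa(V)\,0^{N+1}.$$

Consider the table

$$\begin{aligned}
(0\mid0)&\to(\epsilon\mid\epsilon), &\qquad (0\mid1)&\to(u\mid\epsilon),\\
(1\mid1)&\to(\epsilon\mid\epsilon), & (1\mid0)&\to(\epsilon\mid v).
\end{aligned}\tag{3}$$

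**Lemma 2.** If $(L\mid R)\to(L'\mid R')$ in $\mathcal C(U,V)$ and all entries of these words lie in $[-N,N]$, then (3) takes $(\kappa(L)\mid\kappa(R))$ to $(\kappa(L')\mid\kappa(R'))$ in $2N+1$ steps.

*Proof.* Equal tops have equal codes, which cancel. By symmetry, it remains to treat tops $t<r$. After $N-r$ cancellations the rule for $(0\mid1)$ applies. The two code words have then become

$$u\,0^{r-t-1}\,1\,0^{N+t}\qquad\text{and}\qquad 0^{N+r}.$$

Comparing lengths and positions of the 1s shows that $u=0^{N+r}\kappa(r+U)\,0^{N-r+1}$. Hence $N+r$ further cancellations leave $\kappa(r+U)\kappa(t)$ on the left, and nothing of $\kappa(r)$ on the right. ∎

For example, with $N=2$ and $U=(1)$, the step $(-1\mid0)\to(1,-1\mid\epsilon)$ becomes a five-step run from $(00010\mid00100)$ to $(01000\,00010\mid\epsilon)$.

#### 2.2.2. Blocks and Programs

We now regard the left stack as instructions and the right stack as data. A word $X$ *turns $R$ into $R'$* if $(X\mid R)\to^*(\epsilon\mid R')$. Fix an integer $C\ge3$ and put

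$$e=10C^2-1,\qquad H=e+C,\qquad V=(H,-C).$$

A *block* with *label* $s\in\mathbb Z$ is a word

$$\langle s:P\rangle=s,\ s+H,\ P,\ s-C,$$

where, recursively, $P$ is a possibly empty concatenation of blocks with labels greater than $s-C$. We write $\langle s\rangle$ if $P$ is empty. A *program* is a concatenation of blocks, and its labels are those of its outermost blocks. A translate of a program is a program.

In the rest of this Section, $U$ is **any** program with positive labels.

**Lemma 3.**

(a) *Skipping.* If the top of $R$ is less than $s$, then $\langle s:P\rangle$ turns $R$ into $R$.

(b) *Erasing.* If $r>t$ and $r\ge r'$, then $(t\mid r\,r'R)\to^+(t\mid r'R)$.

(c) *Entering.* If the top of $R$ is less than $s+H$, then the word $s,\ s+H$ turns $s\,R$ into $(s+2H,\ s+e)\,R$.

*Proof.* (a) The entry $s$ pushes $(s+H,s-C)$, and $s+H$ cancels. By induction on the nesting depth, $P$ is skipped. Finally $s-C$ cancels.

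(b) The first step removes $r$ and pushes the program $r+U$. Its labels exceed $r'$, so it is skipped.

(c) The entry $s$ cancels, and $s+H$ pushes $(s+H)+V$. ∎

Part (b) allows the one word $U$ to serve two purposes. It will contain the whole simulated table, but where the data do not increase with depth it acts as a plain deletion.

#### 2.2.3. Writing on the Data Stack

A word $y_1,\dots,y_n$, listed from the top, is *admissible* if $|y_i|<C$ and $y_{i+1}<y_i+C$ throughout.

**Lemma 4.** Let $1\le s<C$, and let $(s-C)\,Y$ be admissible. There is a program $P(s,Y)$, consisting of blocks $\langle p\rangle$ with $p>C$ and independent of $U$, with the following property. If $R$ has top $r$ and $(s-C)\,Y\,r$ is admissible, then $\langle s:P(s,Y)\rangle$ turns $s\,R$ into $YR$.

*Proof.* Write $[p]R$ for either $p\,R$ or a word $p'\,p\,R$ with $p'>p$. We call $p$ the *pen*. The basic operation is the following:

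$$\text{if }\operatorname{top}R<p-C,\text{ then }\langle p\rangle\text{ turns both }[p]R\text{ and }[p](p+1)R\text{ into }(p+e,\ p-2C)\,R.\tag{4}$$

Indeed, the instruction $p$ erases $p'$, if present, and cancels the pen. The instruction $p+H$ pushes $(p+2H,p+e)$. The entries above $R$ now decrease with depth and exceed $p-C$. The instruction $p-C$ therefore erases them all, and then pushes $(p-C)+V=(p+e,p-2C)$.

The result of (4) can be read in two ways. As $[p-2C]R$, it has lowered the pen by $2C$. As $[p+e](p-2C)R$, it has written the entry $p-2C$.

We can also lower the pen by $4C+1$, provided $\operatorname{top}R<p-3C-1$:

1. Apply (4) to obtain $[p+e](p-2C)R$.
2. Lower the pen in steps of $2C$ over the word $(p-2C)R$. Since $e\equiv-1\pmod{2C}$, we may use the labels $p+e,\ p+e-2C,\ \dots,\ p-1$. They all exceed $p-C$, as (4) requires. This gives $[q](q+1)R$ with $q=p-2C-1$.
3. Apply the second form of (4) to obtain $[p-4C-1]R$.

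In both ways of lowering, all labels exceed the final position of the pen. Both are available whenever $\operatorname{top}R<C$ and the final position exceeds $C$. Moreover, $2C$ and $4C+1$ are coprime, so every integer at least $(2C-1)4C$ is a nonnegative integer combination of them.

Now suppose that the pen is at $p\ge e$ over a word with top $r'$, and that $y,r'$ is admissible. Since

$$p-(y+2C)\ge10C^2-3C\ge8C^2,$$

we can lower the pen to $y+2C>C$. As $r'<y+C$, one more application of (4) writes $y$. It leaves the pen at $y+2C+e\ge e$, so the procedure can be repeated.

By Lemma 3(c), the first two entries of a block labeled $s$ turn $s\,R$ into $[s+e]R$. Let $P(s,Y)$ write $(s-C)\,Y$ from its last entry to its first. The labels it uses depend only on $s$, $Y$ and $C$. The closing instruction $s-C$ then erases the pen and cancels the entry $s-C$, leaving $YR$. ∎

## 3. Results

### 3.1. A Universal Shift with Four Rules

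**Theorem 1.** *There are binary words $u,v$ for which the four-rule table (3) is universal. It simulates every VS with a bounded delay depending on that VS, and its termination problem is undecidable.*

*Proof.* By Lemma 1 and transitivity, it suffices to simulate an arbitrary elementary table

$$(a\mid b)\to(u_{ab}\mid v_{ab}),\qquad 1\le a,b\le k,$$

by a table of the form (3).

*Construction.* Put $C=k+2$ and $m=C-1$. Define the code of a right letter and the *request* for a left letter by

$$g(b)=(-1,b),\qquad \rho(a)=(0,a,m).$$

If $u_{ab}=a_1\cdots a_n$, put

$$Y_{ab}=(a-C)\ \rho(a_n)\cdots\rho(a_1)\ g(v_{ab}).$$

The word $(b-C)\,Y_{ab}\,(-1)$ is admissible. Indeed, its entries lie strictly between $-C$ and $C$. A rise of $C$ or more could occur only from a negative entry to a positive one, and such pairs have the form $(-1,b')$ with $b'\le C-2$.

Using Lemma 4, define

$$\begin{aligned}
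D_a&=\langle k:P(k,Y_{ak})\rangle\cdots\langle1:P(1,Y_{a1})\rangle,\\
B_a&=\langle a:\langle m\rangle D_a\rangle\ =\ a,\ a+H,\ m,\ m+H,\ -1,\ D_a,\ a-C,\\
U&=B_kB_{k-1}\cdots B_1.
\end{aligned}$$

This $U$ is a program with positive labels. Its definition is not circular, because the programs of Lemma 4 do not depend on $U$. The left letter $a$ is coded by a suffix of $U$, namely

$$f(a)=-1,\ D_a,\ a-C,\ B_{a-1}\cdots B_1.$$

The only negative entries of $D_a$ are the closing entries of its $k$ outermost blocks. Hence the $(k+2)$-th negative entry of $f(a)$ is $a-C$, which shows that $f$ is a code.

*Serving a request.* If the top of $R$ is $0$ or $-1$, then

$$(-1\mid\rho(a)R)\to^+(f(a),-1\mid R).\tag{5}$$

Indeed, the first step removes $0$ and pushes $U$. The right top is now $a$, so $B_k,\dots,B_{a+1}$ are skipped. The instructions $a,\ a+H$ replace $a$ by $(a+2H,a+e)$. The instruction $m$ erases these two entries and cancels $m$. Next, $m+H$ pushes $(m+2H,m+e)$. What remains of $U$ is $f(a)$, and its top $-1$ erases these two entries without being consumed.

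*Simulating a step.* Let $\alpha,\beta$ be nonempty, and start from $(f(a\alpha)\mid g(b\beta))$.

1. The two tops $-1$ cancel, exposing $b$.
2. The blocks of $D_a$ with labels greater than $b$ are skipped.
3. By Lemma 4, the block labeled $b$ turns $b\,g(\beta)$ into $Y_{ab}\,g(\beta)$.
4. The right top is $a-C<0$, so the rest of $D_a$ is skipped. Then $a-C$ cancels.
5. The right top is $0$ or $-1$, so $B_{a-1},\dots,B_1$ are skipped.

We have reached

$$\big(f(\alpha)\ \big|\ \rho(a_n)\cdots\rho(a_1)\,g(v_{ab}\beta)\big).$$

Every word $f(a')$ begins with $-1$. Hence $n$ applications of (5) give $(f(u_{ab}\alpha)\mid g(v_{ab}\beta))$, as required.

*Passing to binary.* With $|\alpha|=|\beta|=1$ there are finitely many such runs. Choose $N$ to bound the absolute values of all integers in them, in $U$ and in $V$. By Lemma 2, the table (3) simulates the given table with codes $\kappa\circ f$ and $\kappa\circ g$ and margin 2. ∎

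### 3.2. Tables with Three Rules

**Theorem 2.** *For each table with at most three rules, the termination problem is decidable. In particular, no such table is universal.*

The table is fixed in this statement, so the algorithm may use finitely many constants that depend on it. We use a standard fact about a deterministic pushdown automaton without input. One can decide whether its run from a given stack is finite. If it is infinite, its sequence of transitions is eventually periodic, with computable preperiod and period.

*Proof.* The second assertion follows from the first by Lemma 1(c).

**Step 1: the shape of the table.** Suppose first that one side is never read, or has a one-letter alphabet. The other side then selects the rules by itself and evolves as a pushdown automaton without input. Its sequence of rules is finite or eventually periodic. Each rule changes the length of the first side by a fixed amount, so we can also decide whether that side becomes too short.

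Otherwise, both alphabets have at least two letters and both sides are read. Some pattern $(\lambda\mid\mu)$ then has both words nonempty, since patterns $(\lambda\mid\epsilon)$ and $(\epsilon\mid\mu)$ would overlap. Take an infinite pair matching it, together with all pairs obtained by changing one letter of $\lambda$ or $\mu$. No two of these pairs match the same pattern, because a pattern matching two changed pairs would also match the original. With at most three rules, it follows that $|\lambda|=|\mu|=1$ and both alphabets are binary.

Call the alphabets $\{\mathtt a,\mathtt b\}$ and $\{0,1\}$, and call this pattern $(\mathtt b\mid0)$. A pair with tops $\mathtt a,0$ cannot share a pattern with a pair with tops $\mathtt b,1$, since that pattern would overlap $(\mathtt b\mid0)$. Each of these two classes is therefore covered by one of the two remaining rules. One of those rules must also cover the tops $\mathtt a,1$. Up to exchanging sides and renaming letters, the patterns are

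$$(\mathtt a\mid\epsilon),\qquad(\mathtt b\mid0),\qquad(\mathtt b\mid1).$$

**Step 2: normalization.** Call a rule *divergent* if the run from its replacement is infinite. Any run that uses such a rule is infinite. For every other rule, change the replacement to the last pair of its run. This only omits intermediate steps, so it preserves termination. Every nondivergent replacement now has the form $(\epsilon\mid\cdots)$ or $(\mathtt b\cdots\mid\epsilon)$.

Suppose that the rule for $\mathtt a$ is divergent or writes nothing on the right. Until a divergent rule is used, the right half is then rewritten according to its own top only. The letters read from it form an effectively finite or eventually periodic sequence, which a finite control can generate. The left half is the stack of a pushdown automaton with this control, and termination is decidable.

We may thus assume that $(\mathtt a\mid\epsilon)\to(\epsilon\mid v)$ for some word $v$. If neither rule for $\mathtt b$ is nondivergent with replacement $(\mathtt b\cdots\mid\epsilon)$, every nondivergent step shortens the left half. If neither is nondivergent with replacement $(\epsilon\mid\cdots)$, the left half shrinks until its top is $\mathtt b$, and from then on the right half shrinks. In both cases every run stops or reaches a divergent rule, and simulation decides which.

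After exchanging 0 and 1 if necessary, we are left with tables

$$(\mathtt a\mid\epsilon)\to(\epsilon\mid v),\qquad(\mathtt b\mid0)\to(\epsilon\mid w),\qquad(\mathtt b\mid1)\to(\mathtt b\,x\mid\epsilon).$$

Here the run from $(\mathtt b\alpha\mid1^n)$ stops, while

$$(\mathtt b\mid1^n0)\to^+(x^n\mid w).\tag{6}$$

We distinguish three cases according to $w$.

**Step 3: $w$ contains a 0.** In the run from $(x^n\mid w)$, the right half always contains a 0. This run is therefore infinite or ends with an empty left half. If it is infinite for $n$, it is infinite for all larger values. Hence it is finite exactly when $n<n^*$, for a constant $n^*\in\mathbb N\cup\{\infty\}$.

Process the letters of the initial left half one at a time. An $\mathtt a$ is consumed at once. A $\mathtt b$ facing a right half without 0 leads to a stop. A $\mathtt b$ facing $1^n0$ is consumed in finite time if $n<n^*$, and starts an infinite run otherwise. This decides termination.

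**Step 4: $w$ is a nonempty word of 1s.** Consider the run from $(x\mid\epsilon)$. If it ends with an empty left half, then $x$ merely pushes a fixed word on the right, and by (6) every run stops.

For the other two possibilities, note that the left half shrinks until a $\mathtt b$ faces a 1. By (6), every run therefore stops or reaches a pair $(x\alpha\mid w\beta)$.

- If the run from $(x\mid\epsilon)$ is infinite, reaching such a pair certifies an infinite run.
- If it ends in $(\mathtt b\,x'\mid\epsilon)$, such a pair leads to $(\mathtt b\,x'\alpha\mid w\beta)$. From there the run stops, or by (6) reaches a pair $(x\alpha'\mid w\beta')$ with $|\beta'|<|\beta|$. Hence every run stops.

**Step 5: $w$ is empty.** If $v$ contains no 1, or $x$ contains no $\mathtt a$, only finitely many 1s ever appear. The third rule is then used finitely often and the other two shorten the left half, so every run stops.

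Otherwise, write pairs as ordinary dotted words, reversing the left half. The rules become

$$\mathtt a\,.\ \to\ .\,0^{i}1\cdots1\,0^{i'},\qquad \mathtt b\,.\,0\ \to\ .\ ,\qquad \mathtt b\,.\,1\ \to\ \mathtt b^{j}\mathtt a\cdots\mathtt a\,\mathtt b^{j'}.$$

Here the first and last 1, and the first and last $\mathtt a$, are displayed, and they may coincide. Call $\mathtt a$ and 1 *separators*. They cut the word into possibly empty *gaps*. The *value* of a gap is its number of 0s minus its number of $\mathtt b$s, which the second rule preserves. When the dot is in a gap of value $z$, finitely many cancellations are followed by one of two moves.

- If $z\ge0$, the dot moves to the next gap on the left. The value of the old gap increases by $i'$, and that of the new gap by $i$.
- If $z<0$, the dot moves to the next gap on the right. The value of the old gap changes by $1-j$, and that of the new gap by $-j'$.

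In each case a fixed list of gaps, depending only on the direction, is inserted between these two gaps. Gaps are never destroyed. The run stops exactly when the dot is to move beyond the first or last gap.

Divide the word into finitely many *zones*. Each initial gap is a zone. Each initial separator also defines a zone, consisting of all gaps later inserted between its two neighboring initial gaps. Crossing such a zone while it is empty counts as a visit to it.

What happens in a zone depends only on its initial content and on the sides from which it is entered. Furthermore, the dot always returns through the side by which it last left. Each zone therefore has a predetermined sequence of left and right exits, defined by supposing that the dot always returns. This sequence is finite if some visit lasts forever. Let $\ell,r\in\mathbb N\cup\{\infty\}$ be its total numbers of left and right exits.

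The algorithm can obtain these numbers. There are only two kinds of separator zone: an $\mathtt a$ first entered from the right, and a 1 first entered from the left. They contribute four constants. For an initial gap, the value at the first visit is known, and the values at successive visits follow the map

$$z\mapsto\begin{cases}z+(i'-j')&\text{if }z\ge0,\\ z+(1-j+i)&\text{if }z<0.\end{cases}$$

If $i'-j'<0<1-j+i$, then $\ell=r=\infty$. Otherwise the orbit reaches a half-line whose increment keeps it there. This moment is recognizable, so $\ell$ and $r$ are computable.

Call a zone *left-closed* once it has made all $\ell$ of its left exits, and define *right-closed* likewise. Suppose that the dot lies in or to the right of a left-closed zone, and in or to the left of a right-closed zone. Then it is trapped, and the run is infinite.

Conversely, every infinite run reaches this situation. Let $Z_1$ and $Z_2$ be the leftmost and rightmost zones occupied at infinitely many moments. Each realizes its whole exit sequence, since it is visited infinitely often or its last visit never ends. By extremality, $Z_1$ makes finitely many left exits and $Z_2$ finitely many right exits. Eventually $Z_1$ is left-closed, $Z_2$ is right-closed, and the dot stays in the range from $Z_1$ to $Z_2$.

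The algorithm therefore simulates the run, counting exits, until it stops or the dot is trapped. ∎

### 3.3. A Universal Network with Fifteen Units

Let $\psi(\alpha)=\sum_{n\ge1}\alpha_n2^{-n}$ be the binary Gödel encoding of a word or sequence. In the coordinates $(x,y)=(\psi(\alpha),\psi(\beta))$, the table (3) becomes the NDA

$$\Phi(x,y)=\begin{cases}
(2x,\ 2y)&x<\tfrac12,\ y<\tfrac12,\\
(2x-1,\ 2y-1)&x\ge\tfrac12,\ y\ge\tfrac12,\\
(\psi(u)+2^{1-|u|}x,\ 2y-1)&x<\tfrac12,\ y\ge\tfrac12,\\
(2x-1,\ \psi(v)+2^{1-|v|}y)&x\ge\tfrac12,\ y<\tfrac12.
\end{cases}$$

Every infinite sequence in our simulations contains infinitely many 0s. On such sequences $\psi$ is injective, and comparison with $\frac12$ reads the top symbol correctly.

**Corollary.** *The construction of Carmantini et al. yields a fixed R-ANN of 15 units that simulates every VS with bounded delay. Every table that the construction maps to fewer than 15 units has a decidable termination problem and is not universal.*

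*Proof.* For (3) we have $n_\alpha=n_\beta=2$, so (1) equals 15, and Theorem 1 applies. If (1) is less than 15, one of $n_\alpha,n_\beta$ equals 1, say $n_\alpha$. Then (1) equals $4+3n_\beta$, so $n_\beta\le3$. The table has at most three rules, and Theorem 2 applies. ∎

## 4. Discussion and Outlook

In this study we have located the exact threshold of universality for versatile shifts. Four rules on two symbols suffice to simulate the whole class, whereas each table of three rules has a decidable termination problem. In the architecture of Carmantini et al., this reduces the universal network from 223 units to the optimal 15. The simulation preserves the division of the data: the left half of a configuration is encoded in one coordinate and the right half in the other, letter by letter.

The compression has costs. One simulated step takes a bounded number of steps, so the simulation is not real-time in the strict one-for-one sense. The words $u$ and $v$ are obtained effectively from the interpreter of Lemma 1, but they are long, and we have not tried to shorten them. Their length reappears as the precision of the weights. Moreover, the operations localized in the network are the four rules of (3), while those of the simulated machine are carried by the encoding.

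The lower bound concerns total symbolic tables and the networks derived from them. It makes no claim about NDA with arbitrary affine coefficients, or about other network architectures. Its proof also uses constants of the table without computing them, so we have not shown that a single algorithm decides termination for all three-rule tables.

Finally, Carmantini et al. propose shifts on $n$-sided dotted sequences, which correspond to machines with $n$ stacks. It would be interesting to know how the least number of rules in a universal $n$-sided shift grows with $n$.
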